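# The Region of Attraction of Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods are known to stabilize an unknown nonlinear system near its equilibrium. We study how far from the equilibrium they succeed. For smooth deterministic dynamics, we prove that a Lipschitz policy with a small natural gradient follows approximately locally optimal trajectories, and that its cost cannot jump as the initial state moves. Consequently, the region of attraction extends until it meets a *barrier*, an initial state from which some locally optimal trajectory narrowly fails. A converse shows that strict local optima can stop it. The constants are polynomial in the horizon, the dimensions and the conditioning of the linearized dynamics, and involve no coverage coefficient. Given accurate Lipschitz critics fitted on its own rollouts, policy gradient therefore stabilizes arbitrarily large regions when all linearizations are stabilizable. For constrained linear systems, it succeeds on essentially the whole feasible set. Under process noise, critics of polynomial regularity always exist.

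## 1 Introduction

A controller for a nonlinear system is useful only on its region of attraction. Perdomo, Umenberger and Simchowitz [1] showed that policy gradients, combined with discount annealing, find a stabilizing controller from scratch. Their guarantee is inherited from the Jacobian linearization and covers a small ball. In their experiments, however, the learned controller had a larger region of attraction than the LQR and $\mathcal H_\infty$ designs for that linearization. They asked when and how model-free methods adapt to nonlinearity.

Neither standard analysis of policy gradients answers this. Global optimality bounds require the training distribution to cover the states of an optimal policy, which can be exponentially costly in the dimension. Local convergence bounds avoid this requirement, but a locally optimal trajectory may settle far from the equilibrium. We therefore ask: *from which initial states must an approximately stationary policy succeed?*

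### 1.1 Contributions

We show that optimizing a policy is different from optimizing each trajectory separately. Separate optimization can select an unrelated local optimum at every initial state. A stationary policy has to select them so that its cost varies continuously.

**Theorem 1 (informal).** *If a Lipschitz softmax policy has a polynomially small natural gradient, then its rollouts nearly satisfy the first- and second-order conditions for optimality. Moreover, the gradient of its value function is nearly their average initial costate.*

The cost can thus rise only along locally optimal trajectories. Conversely, it can rise along any branch of strict local minimizers that a feedback law can follow (Proposition 2.2).

**Theorems 2 and 3 (informal).** *Start from a locally stabilizing gain and train on initial states drawn along paths from the origin. After polynomially many on-policy regression steps, the policy succeeds at the ends of most paths, provided that the paths stay clear of the barrier.*

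Proposition 3.1 gives three settings beyond the reach of the Jacobian linearization:

- If the linearizations along all trajectories have LQR cost at most $P$, the learned cost from $x$ is at most about $P\|x\|^2$, at any radius.
- For linear systems with input and state constraints, the policy succeeds from essentially every state from which any controller can.
- Strict saddles do not obstruct learning, so the method can succeed even when the Jacobian linearization is not stabilizable.

Theorems 1 and 2 assume nothing about function approximation. Theorem 3 depends polynomially on the Lipschitz constant of the critics. Without noise, our worst-case bound on this constant is polynomial in the dimensions but not in the horizon. With process noise, and a causal form of the clearance condition, it is polynomial in both (Theorem 4).

### 1.2 Related work

**Model-free stabilization.** Fazel et al. [2] proved global convergence for LQR from a stabilizing gain, and [1] removed the need for that gain. Later work improved the sample complexity [3, 4] and treated output feedback [5], all for linear systems. Qu et al. [6] allow small nonlinearities.

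**Local methods in nonlinear control.** Pfrommer et al. [7] learn locally stabilized stationary trajectories. Dong et al. [8] reach local maxima without global exploration. The closest work is by Westenbroek et al. [9]. They show, in continuous time, that stationary *trajectories* can fail to stabilize even when all linearizations are stabilizable, and they recover stability under additional matching and cost conditions. Our bound for stationary *policies* needs no matching condition. Continuation along paths that avoid singular trajectories is classical in motion planning [10], and we borrow the word barrier from Isaacs [11].

**Coverage and curricula.** General guarantees for policy gradients involve distribution mismatch coefficients or transfer errors [12, 13]. Training outward from the goal was proposed by Florensa et al. [14]. Li et al. [15] analyze curricula in tabular problems by comparing consecutive optimal policies. We never compare with an optimal policy. Our update is the standard entropy-regularized natural policy gradient [16].

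**Proof techniques.** For an exact Gibbs measure, Lemma 2.1 is the mean force formula of free energy computation [17]. Trading a perturbation of the initial state for a perturbation of the noise is an idea from Malliavin calculus [18]. Approximate stationarity has been used in place of mixing in the sampling literature [19, 20].

### 1.3 Background on trajectory optimization

We consider dynamics $x_{t+1}=G(x_t,u_t)$, with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$, over a horizon $T$. Write $x=x_0$ and $z=(u_0,x_1,\dots,u_{T-1},x_T)$. The cost is
$$C(x,z)=\sum_{t<T}c_t(x_t,u_t)+c_T(x_T).$$

**Assumption 1 (Smoothness).** The maps $G$ and $c_t$ vanish at the origin and are $C^3$. Their first three derivatives are bounded in operator norm by $L\ge1$, and $0\le c_t\le L$.

Let $F(x,z)=(x_{t+1}-G(x_t,u_t))_{t<T}$, so that trajectories are the zeros of $F$. Denote its Jacobians by $F_x$ and $F_z$. The latter has full row rank everywhere. Let $\kappa\ge1$ bound the norm of its pseudoinverse $F_z^\dagger$ on all trajectories.

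In words, the linearized dynamics can reject a known disturbance sequence with gain $\kappa$. One can always take $\kappa=TL^T$. A polynomial value suffices if the linearizations have polynomial LQR cost over the horizon. Throughout, $M$ denotes a polynomial in $\kappa,L,T,d_x,d_u$ that may change from line to line.

At any $(x,z)$, let $\Pi=I-F_z^\dagger F_z$ and $\mu=(F_z^\dagger)^\top\nabla_zC$. Define
$$n=\Pi\nabla_zC,\qquad H=\Pi\Big(\nabla_z^2C-\sum_i\mu_i\nabla_z^2F_i\Big)\Pi,\qquad p=\nabla_xC-F_x^\top\mu .$$
Here $n$ and $H$ are the gradient and Hessian of the cost on the manifold of trajectories from $x$, and $p$ is the initial costate. Since $n=\nabla_zC-F_z^\top\mu$, we have $H=\Pi(\partial_zn)\Pi$. These objects are $C^1$. On trajectories, they and their first derivatives are bounded by $M$.

Every solution $(\xi,\delta z)$ of the linearized dynamics $F_x\xi+F_z\delta z=0$ satisfies
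$$\langle\nabla C,(\xi,\delta z)\rangle=\langle p,\xi\rangle+\langle n,\delta z\rangle. \tag{1.1}$$

**Definition 1.1.** A trajectory is an *$\alpha$-extremal* if $\|n\|\le\alpha$ and $H\succeq-\alpha I$.

Every local minimizer is a $0$-extremal.

## 2 Stationary Policies for Nonlinear Dynamical Systems

Fix a temperature $\tau\in(0,1]$ and the reference density $q(u)\propto\exp(-\sqrt{1+\|u\|^2})$.

**Definition 2.1 (Regularized Objective).** For $\Lambda\ge L$, let $\mathcal F_\Lambda$ consist of the tuples $f=(f_t)_{t<T}$ of $C^1$ functions with $0\le f_t\le\Lambda$ and $\|\nabla f_t\|\le\Lambda$. Each $f$ defines a policy
$$\pi_t(u\mid x)\propto q(u)\exp(-f_t(x,u)/\tau).$$
Let $\ell_t=\log(\pi_t/q)$ and $\ell=\sum_t\ell_t(x_t,u_t)$. The regularized cost is $\Phi=C+\tau\ell$, and the value is $V(x)=\mathbb E_x\Phi$.

Relative entropy is nonnegative, so $\mathbb E_xC\le V(x)$. Starting from $V_T=c_T$, define
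$$Q_t=c_t+V_{t+1}\circ G,\qquad V_t=\mathbb E_{u\sim\pi_t}[Q_t+\tau\ell_t],\qquad \mathsf A_t=Q_t+\tau\ell_t-V_t .$$
The norm of the policy gradient at $x$, in the Fisher metric, is
$$g(x)=\Big(\sum_{t<T}\mathbb E_x\,\mathsf A_t(x_t,u_t)^2\Big)^{1/2}.$$
This quantity involves only the policy's own rollouts. The advantages are martingale differences that sum to $\Phi-V(x)$, so $g(x)^2=\mathrm{Var}_x(\Phi)$.

**Theorem 1 (Stationary Policies).** *Let $f\in\mathcal F_\Lambda$, and set $\beta(x)=\sqrt\tau+\Lambda g(x)/\tau^2$. Let $H_-\succeq0$ denote the negative part of $H$. For every initial state $x$:*

*a)* $\mathbb E_x\|n\|\le M\beta(x)$.

*b)* $\mathbb E_x\|H_-\|^3\le M\beta(x)$.

*c)* $\|\nabla V(x)-\mathbb E_x\,p\|\le M\beta(x)$.

The closed loop may be unstable or chaotic, so differentiating a rollout directly would cost a factor exponential in $T$. Instead, we deform whole trajectories by bounded amounts and account for the change in their likelihood.

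**Lemma 2.1.** *Let $\xi\in\mathbb R^{d_x}$, and let $Y(x,z)$ be a $C^1$ vector field with $F_x\xi+F_zY=0$ at every $(x,z)$. Suppose that $Y$ and its derivative are bounded on trajectories. Write*
$$\partial=\langle\xi,\nabla_x\rangle+\langle Y,\nabla_z\rangle,\qquad D=\operatorname{div}_zY+\partial\sum_t\log q(u_t).$$
*Then*
$$\langle\nabla V(x),\xi\rangle=\mathbb E_x[\partial C]-\tau\,\mathbb E_x[D]+\mathbb E_x\big[(\Phi-V(x))(\partial\ell+D)\big]. \tag{2.1}$$

*Proof.* Change coordinates from $(x,z)$ to $(x,u,w)$, where $u$ is the input sequence and $w=F(x,z)$. Up to a permutation of coordinates, this map has a unit triangular Jacobian. It therefore preserves volume and divergence.

The field $(\xi,Y)$ becomes $(\xi,v,0)$, where $v$ collects the input components of $Y$. Hence $\operatorname{div}_uv=\operatorname{div}_zY$.

Let $\rho=\prod_t\pi_t(u_t\mid x_t)$, and let $\Psi$ be bounded and $C^1$ with bounded derivative. Then $\mathbb E_x\Psi=\int\Psi\rho\,du$, evaluated at $w=0$. Differentiate in the direction $\xi$ and add the identity $0=\int\operatorname{div}_u(\Psi\rho v)\,du$. Both steps are valid because all integrands are dominated by a multiple of $\prod_tq(u_t)$. We obtain
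$$\langle\nabla_x\mathbb E_x\Psi,\xi\rangle=\mathbb E_x[\partial\Psi+\Psi(\partial\ell+D)].$$
Taking $\Psi=1$ gives $\mathbb E_x[\partial\ell]=-\mathbb E_x[D]$. Taking $\Psi=\Phi$ then gives (2.1). ∎

*Proof of Theorem 1.* We use three fields, each bounded on trajectories by $M$ together with its derivative. Since $\|\nabla\ell_t\|\le2\Lambda/\tau$ and $\|\nabla\log q\|\le1$, the last term of (2.1) is at most $M\Lambda g/\tau$ in absolute value.

For a), take $\xi=0$ and $Y=n$. Then $\partial C=\|n\|^2$, so $\mathbb E_x\|n\|^2\le M(\tau+\Lambda g/\tau)$. The claim follows because $\sqrt{\tau+\Lambda g/\tau}\le2\beta$.

For b), take $\xi=0$ and $Y=Sn$, where $S=H_-^2$. The function $s\mapsto\min(s,0)^2$ is $C^1$, so $S$ is $C^1$, with derivative bounded by $M$ on trajectories. Also $S=\Pi S\Pi$, so $F_zY=0$. We have
$$\partial C=n^\top Sn\ge0,\qquad \operatorname{tr}(S\,\partial_zn)=\operatorname{tr}(SH)=-\operatorname{tr}H_-^3 .$$
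Every other term of $D$ contains a factor $n$. Thus $D\le-\operatorname{tr}H_-^3+M\|n\|$, and (2.1) gives
$$\tau\,\mathbb E_x\operatorname{tr}H_-^3\le\tau M\,\mathbb E_x\|n\|+M\Lambda g/\tau .$$
Divide by $\tau$ and apply a).

For c), take a unit vector $\xi$ and $Y=-F_z^\dagger F_x\xi$. Then $\partial C=\langle p,\xi\rangle$, and the other terms of (2.1) are at most $M(\tau+\Lambda g/\tau)$ in absolute value. ∎

Along a smooth branch of local minimizers, $p$ is the derivative of the cost with respect to the initial state. The next result shows that nearly stationary policies can follow such branches, even when much better trajectories exist. The description in Theorem 1 is thus sharp, up to the gap between necessary and sufficient conditions for a local minimum.

**Proposition 2.2 (Converse).** *Let $(\bar x(\lambda),\bar z(\lambda))$, $\lambda\in[0,1]$, be a continuous family of trajectories. Suppose that:*

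1. *For some $r_0>0$, each $\bar z(\lambda)$ uniquely minimizes $C$ among trajectories from $\bar x(\lambda)$ within distance $r_0$ of it.*
2. *Whenever $\bar x_t(\lambda)=\bar x_t(\lambda')$ with $t<T$, also $\bar u_t(\lambda)=\bar u_t(\lambda')$.*

*Then there are $\Lambda$ and $c>0$ such that, for all small $\tau$, some $f\in\mathcal F_\Lambda$ has $g(\bar x(\lambda))\le e^{-c/\tau}$ for every $\lambda$. Its value $V(\bar x(\lambda))$ converges uniformly to $C(\bar x(\lambda),\bar z(\lambda))$ as $\tau\to0$.*

## 3 Stabilizing Nonlinear Dynamical Systems up to the Barrier

We now integrate Theorem 1 along a path of initial states.

**Definition 3.1 (Clear Paths).** Let $\bar x:[0,1]\to\mathbb R^{d_x}$ be $C^1$, with $\bar x(0)=0$ and $\|\bar x'\|\le r$, where $r\ge1$. Let the *budget* $U:[0,1]\to[0,\infty)$ be $C^1$ and nondecreasing. For $\alpha,\Delta\in(0,1]$, the path is *$(\alpha,\Delta)$-clear* if every $\alpha$-extremal from $\bar x(\lambda)$ of cost at most $U(\lambda)+\Delta$ satisfies
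$$\langle p,\bar x'(\lambda)\rangle\le U'(\lambda).$$

Local minimizers of higher cost are unrestricted.

**Theorem 2 (Region of Attraction).** *For every $f\in\mathcal F_\Lambda$ and every $(\alpha,\Delta)$-clear path,*
$$\min\Big\{\big(V(\bar x(1))-U(1)\big)_+,\frac\Delta2\Big\}\le V(0)+Mr\Big(\frac1{\alpha^3}+\frac1\Delta\Big)\int_0^1\beta(\bar x(\lambda))\,d\lambda .$$

*Proof.* Consider a value of $\lambda$ at which $V\le U+\Delta/2$. If a rollout has $C>U+\Delta$, then either $\Phi-V>\Delta/4$ or $-\tau\ell>\Delta/4$. Since $\mathbb E\,e^{-\ell}=1$, Markov's inequality bounds the probability of this by
$$4g/\Delta+e^{-\Delta/(4\tau)}\le4\beta/\Delta .$$
By parts a) and b) of Theorem 1, the rollout fails to be an $\alpha$-extremal with probability at most $M\beta/\alpha^3$.

Outside these two events, $\langle p,\bar x'\rangle\le U'$. On them, $\langle p,\bar x'\rangle\le Mr$. Part c) therefore gives
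$$\frac{d}{d\lambda}\big(V(\bar x(\lambda))-U(\lambda)\big)\le Mr(\alpha^{-3}+\Delta^{-1})\beta .$$
The Lipschitz function $\min\{(V-U)_+,\Delta/2\}$ obeys the same bound almost everywhere, and it starts at no more than $V(0)$. Integration finishes the proof. ∎

To interpret this bound, choose costs that vanish on acceptable trajectories and total at least one on failures. For instance, a failure may mean violating an input limit, or ending outside a ball on which a local controller can take over. Then $V$ bounds the probability of failure. Define the *barrier* as
$$\mathcal B=\{x:\text{ some $0$-extremal from }x\text{ has cost in }(0,2\Delta]\}.$$

**Proposition 3.1 (Examples of Clear Paths).** *In b)–d), the path is the ray $\bar x(\lambda)=\lambda x$, with $\|x\|\le r$.*

*a) **General systems.** Suppose that a path avoids $\mathcal B$, and that the trajectories from it with cost at most $2\Delta$ form a bounded set. Then it is clear for $U(\lambda)=\Delta\lambda$ and some $\alpha>0$.*

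*b) **Stabilizable linearizations.** Suppose that along every trajectory, and from every time, the linearization has optimal LQR cost at most $P\|\xi\|^2$ from the state $\xi$, with identity weights. Use the truncated quadratic costs $c_t(y)=R^2(1-e^{-\|y\|^2/R^2})$. Then $\|F_z^\dagger\|\le\sqrt{TP}$, and every ray is clear with*
$$U(\lambda)=(\sqrt P\|x\|\lambda+2\sqrt\Delta)^2-4\Delta,\qquad\alpha=\Delta/(\sqrt P\,r+2).$$

*c) **Constrained linear systems.** Let $G$ be linear. Let $h_j\le0$ be affine constraints with unit gradients, each involving one time step. Let $C=\sum_j\theta(h_j/s)$, where $s\le1$ and $\theta$ rises smoothly and monotonically from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. Suppose that trajectories with all $h_j\le s$ have norm at most $R\ge1$. If the zero trajectory and some trajectory from $x$ have all $h_j\le-s$, then for $\Delta<1/2$ the ray is clear, with $U(\lambda)=\Delta\lambda$ and $\alpha=\Delta s/(3R^2)$.*

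*d) **A system whose linearization is not stabilizable.** Let $G(x,u)=x+\sqrt{1+u_1^2}-\sqrt{1+u_2^2}$, with $x\in\mathbb R$ and $u\in\mathbb R^2$. Take $T=1$, $c_0=0$ and $c_1(x)=1-e^{-x^2}$. Every ray is clear, with $U(\lambda)=\Delta\lambda$ and $\alpha=\Delta^2/(10r^2)$.*

The budget in b) does not depend on $T$. By Markov's inequality, a policy that meets it enters a ball of radius $s\le R$ with probability $1-O(Pr^2/(Ts^2))$.

For example, $G(x,u)=3\sin x+u$ has $P\le10$. Every locally exponentially stabilizing linear gain for this system lies in $(-4,-2)$, and so diverges from all $|x|>3$. Part b) applies at every radius.

We now turn to the algorithm. It starts from a gain $K$ such that $\|K\|$ and $\|(A_{\rm jac}+B_{\rm jac}K)^t\|$, for $t\le T$, are at most $\kappa$, enlarging $\kappa$ if necessary. Here $(A_{\rm jac},B_{\rm jac})$ is the linearization at the origin. When it is stabilizable, discount annealing [1, Theorem 2] supplies such a gain with both norms at most $\sqrt{2\operatorname{tr}P_\star}$, where $P_\star$ is its Riccati solution. In example d), $K=0$ suffices.

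**Definition 3.2 (Critic Queries).** Given a policy and an initial distribution $\nu$, a *$(\Lambda,\varepsilon)$-critic* is a random $\widehat Q\in\mathcal F_\Lambda$ with
$$\mathbb E\sum_{t<T}(\widehat Q_t-Q_t)^2(x_t,u_t)\le\varepsilon^2 .$$
The expectation is over $\widehat Q$ and a fresh rollout of that policy from $\nu$.

This is an ordinary regression problem, whose labels are the observed regularized costs-to-go. No accuracy is required under any other distribution.

> **Policy Gradients along Paths**
>
> **Input:** a distribution over paths, a gain $K$, and parameters $\tau,\omega,\Lambda,\varepsilon$.
>
> **Initialize:** $f_t^0(x,u)=1-e^{-\|u-Kx\|^2}$, $\ \eta=\tau\varepsilon^2/(20T^3\Lambda^3)$, $\ N=\lceil20T^3\Lambda^3/\varepsilon^3\rceil$.
>
> Let $\nu$ return the origin with probability $1-\omega$. Otherwise it returns $\bar x(\lambda)$, for a random path and a uniform $\lambda$.
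>
> **For** $k=0,\dots,N-1$:
> 1. Fit a $(\Lambda,\varepsilon)$-critic $\widehat Q^k$ to rollouts of $f^k$ from $\nu$.
> 2. Set $f^{k+1}=(1-\eta)f^k+\eta\widehat Q^k$.
>
> **Return** $f^k$ for a uniformly random $k<N$.

**Theorem 3 (Noiseless Systems).** *Suppose that the paths are $(\alpha,\Delta)$-clear, and let $\delta\in(0,1)$. There is a temperature $\tau=1/\mathrm{poly}(M,r,1/\alpha,1/\Delta,1/\delta)$ with the following property. For every $\Lambda\ge\max\{L,2\kappa\}$, there are $\omega$ and $\varepsilon$, inverse polynomial in the same quantities and $\Lambda$, for which the returned policy satisfies*
$$\mathbb E_{\bar x(1)}C\le U(1)+\Delta/2$$
*with probability at least $1-\delta$ over the algorithm and a fresh path.*

It remains to ask which $\Lambda$ suffices. The optimal regularized policy has $g=0$. Theorem 1c), applied from each time onward, shows that its $Q$-function lies in $\mathcal F_M$. For intermediate iterates we have the following weaker bound.

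**Proposition 3.2 (Existence of Critics).** *Let $\Lambda=2\kappa L(3^{T+1}L^2/\tau)^T$. There is a convex subset of $\mathcal F_\Lambda$ that contains $f^0$ and is closed under policy evaluation $f\mapsto Q$. If $(G,c)$ belongs to a known finite family $\mathcal G$ satisfying Assumption 1, each critic query can be implemented with $O(T^6\Lambda^4\varepsilon^{-4}\log2|\mathcal G|)$ rollouts.*

This gives polynomial sample complexity in any state and input dimension when the number of decision times is bounded. It includes long problems whose inputs are chosen in a bounded number of blocks, provided that the dynamics and costs over a block have polynomially bounded derivatives.

## 4 Stabilizing Noisy Dynamical Systems

Process noise smooths the regression targets and removes the restriction on the horizon. Let
$$x_{t+1}=G(x_t,u_t)+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I)\ \text{ i.i.d.},\qquad 0<\sigma\le1.$$

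To keep values bounded, we terminate episodes that use very large inputs. Fix $R\ge2$ and a smooth cutoff $\phi$ that equals $1$ on $\|u\|\le R$ and $0$ on $\|u\|\ge2R$, with $\|\nabla\phi\|\le2/R$ and $\|\nabla^2\phi\|=O(1)$. After $u_t$ is chosen, the episode ends with probability $1-\phi(u_t)$. It is then charged $b_t=(T-t+1)(L+1)$ in place of $c_t$ and all later costs. Thus
$$Q_t=\phi\cdot\big(c_t+\mathbb E_wV_{t+1}(G+w)\big)+(1-\phi)b_t. \tag{4.1}$$
Sums along rollouts stop at termination. We call $f\in\mathcal F_\Lambda$ *admissible* if $f_t\le b_t$, with equality for $\|u\|\ge2R$. We replace $f_t^0$ by $\phi f_t^0+(1-\phi)b_t$.

Since a controller cannot foresee the noise, clearance must now be causal.

**Definition 4.1.** A path is *causally clear* if the following holds for every policy whose expected cost from $\bar x(\lambda)$ is at most $U(\lambda)+\Delta$. The linearized dynamics along the rollout have a solution $y_t=(\delta x_t,\delta u_t)$ with $\delta x_0=\bar x'(\lambda)$, where $\delta u_t$ depends only on the history through $u_t$, such that
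$$\mathbb E\sum_t\|y_t\|^2\le\kappa^2,\qquad\mathbb E\sum_t\langle\nabla c_t,y_t\rangle\le U'(\lambda).$$
The second sum runs over the stage costs actually charged.

In this section, $\kappa$ need only bound these variations and the two norms associated with $K$. For example, suppose that the cost $P$ in Proposition 3.1b) is attained by causal feedback along noisy rollouts. Then Cauchy–Schwarz shows that every ray is causally clear, with the same budget and any $\kappa\ge\sqrt P\,r$.

**Theorem 4 (Noisy Systems).** *Suppose that the paths are causally clear. There are $R,\Lambda,1/\tau,1/\omega,1/\varepsilon$, all polynomial in $M,1/\sigma,1/\Delta,1/\delta$, such that:*

*a) The $Q$-function of every admissible policy is admissible.*

*b) With admissible critics, the returned policy satisfies $\mathbb E_{\bar x(1)}C\le U(1)+\Delta/2$ with probability at least $1-\delta-M\sqrt\sigma/\Delta$.*

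*c) If $G$ belongs to a known finite family $\mathcal G$ satisfying Assumption 1, the whole algorithm can be run with $\mathrm{poly}(M,1/\sigma,1/\Delta,1/\delta)\log2|\mathcal G|$ rollouts.*

## 5 Discussion

The region of attraction of a stationary policy is governed by the low-cost extremals of the nonlinear system. The Jacobian linearization is needed only to get started. This answers the question of [1] for expressive stochastic policies. It does not directly explain their experiment, which used linear gains.

Three limitations remain. First, we do not know whether polynomially Lipschitz critics suffice for noiseless systems with long horizons. Second, we count rollouts and regression calls. Solving the regressions and sampling from a softmax policy may be computationally hard. Third, our smoothness and conditioning bounds are global, and it would be useful to require them only on low-cost trajectories.

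## References

[1] J. C. Perdomo, J. Umenberger, M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. NeurIPS, 2021.

[2] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.

[3] F. Zhao, X. Fu, K. You. Convergence and sample complexity of policy gradient methods for stabilizing linear systems. IEEE Trans. Automatic Control, 2025.

[4] L. F. Toso, L. Ye, J. Anderson. Learning stabilizing policies via an unstable subspace representation. arXiv:2505.01348.

[5] A. Zhang, M. Chi, X. Wang, L. Ye. Model-free output feedback stabilization via policy gradient methods. arXiv:2601.19284.

[6] G. Qu, C. Yu, S. Low, A. Wierman. Combining model-based and model-free methods for nonlinear control. arXiv:2006.07476.

[7] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, S. Tu. The power of learned locally linear models for nonlinear policy optimization. arXiv:2305.09619.

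[8] K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. NeurIPS, 2021.

[9] T. Westenbroek, M. Simchowitz, M. I. Jordan, S. S. Sastry. On the stability of nonlinear receding horizon control: a geometric perspective. arXiv:2103.15010.

[10] Y. Chitour. A continuation method for motion-planning problems. ESAIM: COCV, 2006.

[11] R. Isaacs. *Differential Games.* Wiley, 1965.

[12] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[13] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

[14] C. Florensa, D. Held, M. Wulfmeier, M. Zhang, P. Abbeel. Reverse curriculum generation for reinforcement learning. CoRL, 2017.

[15] Q. Li, Y. Zhai, Y. Ma, S. Levine. Understanding the complexity gains of single-task RL with a curriculum. ICML, 2023.

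[16] S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. Operations Research, 2022.

[17] T. Lelièvre, M. Rousset, G. Stoltz. *Free Energy Computations.* Imperial College Press, 2010.

[18] M. Hairer, J. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. Annals of Mathematics, 2006.

[19] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. COLT, 2022.

[20] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. FOCS, 2024.

## A Deferred Proofs for the Landscape

### A.1 Following local minimizers: Proof of Proposition 2.2

Let $\Gamma_t=\{(\bar x_t(\lambda),\bar u_t(\lambda)):\lambda\in[0,1]\}$. By condition 2 and induction on $t$, the only trajectory from $\bar x(\lambda)$ that stays in these sets is $\bar z(\lambda)$. By compactness, there is $r_1>0$ such that, for all $\lambda$, any trajectory from $\bar x(\lambda)$ staying within $2r_1$ of them lies within $r_0$ of $\bar z(\lambda)$.

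Choose smooth penalties $\psi_t$ with values in $[0,(T+1)L+1]$. Let them vanish within $r_1$ of $\Gamma_t$ and equal $(T+1)L+1$ beyond distance $2r_1$. Set $\widetilde C=C+\sum_t\psi_t$, and write $\bar C(\lambda)$ for the cost of $\bar z(\lambda)$.

A trajectory with nonzero penalty either pays a full penalty or lies at distance between $r_1$ and $r_0$ from $\bar z(\lambda)$. By condition 1 and compactness, it has $\widetilde C\ge\bar C(\lambda)+4c$, for some $c>0$ independent of $\lambda$. In particular, $\bar z(\lambda)$ minimizes $\widetilde C$ globally.

Set $\widetilde V_T=c_T$, and define
$$f_t=c_t+\psi_t+\widetilde V_{t+1}\circ G,\qquad\widetilde V_t(x)=-\tau\log\int q(u)e^{-f_t(x,u)/\tau}du .$$
These functions are nonnegative, and they are bounded and Lipschitz uniformly in $\tau$. Telescoping gives $\tau\ell=\widetilde V_0(x)-\widetilde C$. Hence
$$\Phi=\widetilde V_0(x)-\sum_t\psi_t,\qquad e^{-\widetilde V_0(x)/\tau}=\int e^{-\widetilde C/\tau}\prod_tq(u_t)\,du .$$
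By Laplace's principle, $\widetilde V_0(\bar x(\lambda))\to\bar C(\lambda)$ uniformly. For small $\tau$, the penalty is therefore nonzero with probability at most $e^{-3c/\tau}$. Both claims follow from the formula for $\Phi$. ∎

### A.2 Clear paths: Proof of Proposition 3.1

**Proof of a).** Otherwise there are $\alpha_k$-extremals, with $\alpha_k\to0$, cost at most $2\Delta$, and $\langle p,\bar x'\rangle>\Delta$. A subsequence converges to a $0$-extremal with $p\ne0$. Since $C\ge0$ everywhere, zero cost would force $\nabla C=0$ and hence $p=0$. The limit therefore has cost in $(0,2\Delta]$, so the path meets $\mathcal B$.

**Proof of b).** Superposing the optimal responses to each disturbance gives $\|F_z^\dagger\|\le\sqrt{TP}$. The costs satisfy $\|\nabla c_t\|^2\le4c_t$, so $\|\nabla C\|\le2\sqrt C$.

Let $a=\sqrt P\|x\|$ and $s=a\lambda+2\sqrt\Delta$. Apply (1.1) to the optimal response from $\xi=x$. For an $\alpha$-extremal with $C\le U+\Delta=s^2-3\Delta$, this gives
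$$\langle p,x\rangle\le a(2\sqrt C+\alpha)\le a(2s-3\Delta/s+\alpha)\le2as=U'.$$

**Proof of c).** Let $(x,z^\star)$ have all $h_j\le-s$. By convexity, so does $(\lambda x,\lambda z^\star)$. Any trajectory $(\lambda x,z)$ with $C\le2\Delta<1$ has norm at most $R$. Consider the solution
$$(\xi,\delta z)=(x,z^\star)+\frac Rs\,(0,\lambda z^\star-z)$$
of the linearized dynamics. If $h_j(\lambda x,z)\ge0$, the derivative of $h_j$ in this direction is at most $R-(R/s)s=0$. The other constraints do not contribute to $\nabla C$. Thus, for an $\alpha$-extremal, (1.1) gives
$$\langle p,x\rangle\le\alpha\|\delta z\|\le3\alpha R^2/s=\Delta .$$

**Proof of d).** Write $G=x+\psi(u)$. Here $\mu=p$, and the input component of $n$ is $p\nabla\psi$. Suppose that an $\alpha$-extremal has $|p|>\Delta/r$. Then $\|\nabla\psi\|\le\Delta/(10r)$, which implies $\partial_1^2\psi\ge1/2$ and $\partial_2^2\psi\le-1/2$.

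Let $e_1,e_2$ be the coordinate vectors. On one of the tangent vectors $(e_i,\partial_i\psi)$, the quadratic form $H$ equals
$$p\,\partial_i^2\psi+c_1''\cdot(\partial_i\psi)^2\le-\Delta/(4r).$$
This vector has squared norm at most $2$. So $H$ has an eigenvalue at most $-\Delta/(8r)<-\alpha$, a contradiction. ∎

## B Deferred Proofs for the Algorithm

The first two lemmas cover both the noiseless setting ($\sigma=0$) and the noisy one.

### B.1 Initialization and descent

**Lemma B.1.** *The initial policy has $V(0)\le M(\tau^{1/8}+\sqrt\sigma)$.*

*Proof.* The normalizing constant of $q$ is at most $d_u!$ times the volume of the unit ball. Hence a ball of radius $a\le1$ centered at $u$ has $q$-measure at least
$$e^{-\|u\|-2}\,a^{d_u}/d_u!. \tag{B.1}$$
Suppose that $\|Kx\|\le1$. Using the ball of radius $\sqrt\tau$ about $Kx$, we get
$$\mathbb E_\pi f_t^0+\tau\,\mathrm{KL}(\pi_t\,\|\,q)=-\tau\log\int qe^{-f^0_t/\tau}\,du\le6d_u^2\sqrt\tau. \tag{B.2}$$

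Put $s=\tau^{1/8}+\sqrt\sigma$. We may assume $s\le1/(25T^2\kappa^4L^2)$, since $V(0)\le M$ in any case. Because $f^0_t\ge\frac12\min\{\|u-Kx\|^2,1\}$, the event $\|u-Kx\|>s$ has probability at most $12d_u^2\tau^{1/4}$. The event $\|w_t\|>s$ has probability at most $d_x\sigma$.

Until one of these events occurs, we claim that $\|x_t\|\le3T\kappa Ls$. Indeed, this bound implies $\|(x_t,u_t)\|\le7T\kappa^2Ls\le1$, so the Taylor remainder of $G$ is at most $Ls$. Each step then differs from the linear closed loop by at most $3Ls$, which closes the induction and keeps $\|Kx_t\|\le1$.

Such rollouts cost at most $Ms$, and (B.2) bounds their relative entropy terms. The remaining rollouts have probability at most $Ms$ and regularized cost at most $M$. ∎

**Lemma B.2.** *Let $v_0$ be the initial value at the origin, and let $\omega\le1/2$ and $\varepsilon\le1$. The returned policy satisfies*
$$\mathbb E\,V(0)\le2v_0+6T\Lambda\omega+4\varepsilon,\qquad\mathbb E\int_0^1g(\bar x(\lambda))^2d\lambda\le8T\Lambda\varepsilon/\omega .$$

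*Proof.* Let $J=\mathbb E_\nu V$. Differentiate along the segment $f+\eta e$, where $e=\widehat Q-f$, and write dots for derivatives in $\eta$. Then $\dot\ell_t=-(e_t-\mathbb E_\pi e_t)/\tau$, and
$$|\Phi|\le3T\Lambda,\qquad|\dot\ell|\le2T\Lambda/\tau,\qquad|\ddot\ell|\le T\Lambda^2/\tau^2 .$$
Since $\mathbb E\dot\ell=0$,
$$\dot J=\mathbb E[\Phi\dot\ell]=-\frac1\tau\sum_t\mathbb E[\mathsf A_te_t],\qquad\ddot J=\mathbb E\big[\Phi(\dot\ell^2+\ddot\ell)+\tau\dot\ell^2\big]\le\frac{20T^3\Lambda^3}{\tau^2}.$$

The advantage $\mathsf A_t$ is $Q_t-f_t$ minus its conditional mean. Therefore, at the start of the segment,
$$\mathbb E[\mathsf A_te_t]=\mathbb E\,\mathsf A_t^2+\mathbb E[\mathsf A_t(\widehat Q_t-Q_t)]\ge\tfrac12\mathbb E\,\mathsf A_t^2-\tfrac12\mathbb E(\widehat Q_t-Q_t)^2 .$$
With our step size, and with $g_k^2$ averaged over $\nu$, Taylor's theorem gives
$$\mathbb EJ_{k+1}\le\mathbb EJ_k-\frac\eta{2\tau}\big(\mathbb E\,g_k^2-2\varepsilon^2\big).$$

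We have $1/\varepsilon\le N\eta/\tau\le2/\varepsilon$ and $0\le J\le3T\Lambda$. Summation shows that $\mathbb EJ_k\le J_0+2\varepsilon$, and that the average of $\mathbb E\,g_k^2$ is at most $8T\Lambda\varepsilon$. Finally, $J_0\le v_0+3T\Lambda\omega$ and $V(0)\le2J$, while the paths carry weight $\omega$ in $\nu$. ∎

### B.2 Proof of Theorem 3

Take expectations in Theorem 2, and apply Markov's inequality and the two lemmas. The probability that $V(\bar x(1))>U(1)+\Delta/2$ is at most
$$\frac2\Delta\left[M\tau^{1/8}+6T\Lambda\omega+4\varepsilon+Mr\Big(\frac1{\alpha^3}+\frac1\Delta\Big)\Big(\sqrt\tau+\frac\Lambda{\tau^2}\sqrt{\frac{8T\Lambda\varepsilon}\omega}\Big)\right].$$
Choose $\tau$, then $\omega$, then $\varepsilon$ to make this at most $\delta$. All three are inverse polynomial, and $\tau$ does not depend on $\Lambda$. The theorem follows since $\mathbb E_xC\le V(x)$. ∎

### B.3 Proof of Proposition 3.2

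Let $a_t=3^{T-t}L$ and $\Lambda_t=2\kappa L(3La_0/\tau)^{T-t}$. Consider the tuples with $0\le f_t\le a_t$ and $\|\nabla f_t\|\le\Lambda_t$. This set is convex and contains $f^0$.

We show by backward induction that $Q_t$ obeys the same bounds. This is immediate for $t=T-1$. If it holds for $Q_t$, then $0\le V_t\le2a_t$, so $0\le Q_{t-1}\le a_{t-1}$. Moreover,
$$\nabla V_t=\mathbb E_\pi[\nabla_xQ_t+\mathsf A_t\nabla_x\ell_t]. \tag{B.3}$$
By Cauchy–Schwarz, $\|\nabla V_t\|\le\Lambda_t+a_t\Lambda_t/\tau$. Hence $\|\nabla Q_{t-1}\|\le L+L\|\nabla V_t\|\le\Lambda_{t-1}$.

For the current policy, the members of $\mathcal G$ give at most $|\mathcal G|$ candidate $Q$-functions. All lie in this set, and one is correct. The observed costs-to-go are unbiased labels, and the squared loss of a rollout is at most $16T^3\Lambda^2$. By Hoeffding's inequality, least squares on $m$ rollouts has expected excess risk $O(T^3\Lambda^2\sqrt{\log(2|\mathcal G|)/m})$. This excess risk is the error in Definition 3.2. ∎

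### B.4 Proof of Theorem 4

**Proof of a).** Set $\Lambda=C_0\kappa L^2b_0/\sigma^2$, for a large universal constant $C_0$. An admissible $f_t(x,\cdot)$ attains its minimum in $\|u\|\le2R$. Applying (B.1) to the ball of radius $\tau/\Lambda$ about a minimizer gives
$$\tau\ell_t\le\tau\big(2R+3+d_u\log(d_u\Lambda/\tau)\big).$$
We take $\tau$ small enough that this is at most $1$. Backward induction in (4.1) then gives $0\le Q_t\le b_t$ and $0\le V_t\le b_t+1$. Also $Q_t=b_t$ for $\|u\|\ge2R$.

The Gaussian convolution of $V_{t+1}$ has first and second derivatives bounded by $O(b_0/\sigma^2)$. Hence $\|\nabla Q_t\|\le\Lambda$ and $\|\nabla^2Q_t\|\le\Lambda$.

**Proof of b).** Fix a state and put $v=\nabla_uQ_t$. Both $\operatorname{div}_u(\pi_tv)$ and $\operatorname{div}_u(\pi_t\mathsf A_tv)$ integrate to zero. Since $\nabla_u\mathsf A_t=v+\tau\nabla_u\ell_t$, this gives
$$\mathbb E_\pi\|v\|^2=\tau\,\mathbb E_\pi[\operatorname{div}v+\langle\nabla\log q,v\rangle]-\mathbb E_\pi\big[\mathsf A_t(\operatorname{div}v+\langle\nabla_u\log\pi_t,v\rangle)\big].$$
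Summing along a rollout,
$$\sum_t\mathbb E\|\nabla_uQ_t\|^2\le\zeta:=2Td_u\Lambda\tau+4\sqrt T\,d_u\Lambda^2g/\tau .$$

Now suppose that $V\le U+\Delta/2$ at $\lambda$, and let $y_t$ be the variation of Definition 4.1. By (B.3), conditionally on the history through $x_t$,
$$\langle\nabla V_t,\delta x_t\rangle=\mathbb E_\pi\big[\langle\nabla Q_t,y_t\rangle-\langle\nabla_uQ_t,\delta u_t\rangle+\mathsf A_t\langle\nabla_x\ell_t,\delta x_t\rangle\big].$$
By causality, $\delta x_{t+1}$ does not depend on $w_t$. So (4.1) gives
$$\langle\nabla Q_t,y_t\rangle\le\phi(u_t)\big(\langle\nabla c_t,y_t\rangle+\mathbb E_w\langle\nabla V_{t+1},\delta x_{t+1}\rangle\big)+\frac{2b_0}R\|\delta u_t\| .$$
Unrolling these two relations and applying Cauchy–Schwarz,
$$\frac d{d\lambda}(V-U)\le\kappa\Big(\sqrt\zeta+\frac{2\Lambda g}\tau+\frac{2b_0\sqrt T}R\Big).$$

Integrate as in Theorem 2, take expectations, and apply Lemma B.2 with Jensen's inequality. Choose $R$, $\tau$, $\omega$ and $\varepsilon$ in this order, all polynomially bounded along with their inverses. By Lemma B.1, we can make
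$$\mathbb E\min\{(V(\bar x(1))-U(1))_+,\Delta/2\}\le\delta\Delta/2+M\sqrt\sigma .$$
Markov's inequality gives the claim.

**Proof of c).** By a), the candidate $Q$-functions from all members of $\mathcal G$ are admissible. The least squares argument of Appendix B.3 applies with the present polynomial value of $\Lambda$. ∎
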